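\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\len}{\mathrm{len}}
\newcommand{\Fit}{\mathrm{Fit}}
\newcommand{\arig}{\alpha_{\mathrm{rig}}}
\newcommand{\amax}{\alpha_{\max}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\begin{document}

\title{\Large\bf Minimax simultaneous deconvolution with misaligned channels in random design}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study simultaneous deconvolution under random design when the channels do not share a coordinate system. Some are aligned with the signal, some are shifted by unknown amounts, and the sharpest is warped by an unknown diffeomorphism of smoothness $\gamma$. For i.i.d.\ errors we find the minimax $L^2$-rate over Besov balls $B^s_{p,q}$, exactly when $p\ge2$ and up to a logarithmic factor when $p<2$. The upper bound is given by a wavelet estimator that adapts to the smoothness of both the signal and the warp. The rate need not be that of the sharpest channel. It has four phases, in one of which the warp acts as a fractional dimension $1/\gamma$, and three channels can give a faster rate than any two of them. Long-memory errors add a fifth phase, whose exponent can be strictly worse for heteroskedastic than for homoskedastic noise.

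\medskip
{\bf AMS (2000) Subject Classification: 62G05, 62G20, 62G08}
\end{abstract}

\section{Introduction}

Let $f$ be an unknown function of period one, to be recovered from the measurements
\begin{equation}\label{model}
y_{li}=(g_l*f)\big(\phi_l^{-1}(t_{li})\big)+\sigma_l(t_{li})\,\varepsilon^{(l)}_i,\qquad l=1,\dots,r,\quad i=1,\dots,N.
\end{equation}
The observed design points $t_{li}$ of channel $l$ are drawn from a density $h_l$. The kernels $g_l$ and the scale functions $\sigma_l$ are known, and the Gaussian errors may have long memory. The map $\phi_l$ sends a true position to the position that channel $l$ records. We fix $1\le r_0<r$ and distinguish three kinds of channel:
\begin{itemize}
\item channels $l\le r_0$ are \emph{aligned}: $\phi_l=\id$;
\item channels $r_0<l<r$, if there are any, are \emph{shifted}: $\phi_l(x)=x+\tau_l$ with $\tau_l$ unknown;
\item channel $r$ is \emph{warped}: $\phi_r$ is an unknown diffeomorphism of the circle.
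\end{itemize}

When every $\phi_l$ is the identity, \eqref{model} is the model of Benhaddou (2026), who was motivated by surveys with several LiDAR devices. He points out that such devices are hard to align, and for this reason lets the densities $h_l$ differ between channels. However, an alignment error that moves the design also moves the regression function. This leads to our question: \emph{how much is a sharp but misaligned channel worth when the aligned channels are blurrier?} The sharp channel sees fine features but cannot place them. The other channels have to place features that they barely see.

Periodic wavelet deconvolution was developed by Johnstone et al.\ (2004) and extended to several channels by De Canditiis and Pensky (2006). For long-memory errors, see Benhaddou et al.\ (2014) and Kulik, Sapatinas and Wishart (2015) under regular design, and Efromovich (1999), Yang (2001) and Kulik and Raimondo (2009) for regression under random design. In all these papers the coordinates are exact.

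Misalignment has a literature of its own. It includes the estimation of shifts (H\"ardle and Marron (1990), Gamboa, Loubes and Maza (2007)) and of warps (Wang and Gasser (1997)), testing up to a shift (Collier (2012)), and the recovery of a template from many randomly shifted copies (Bigot and Gadat (2010), Al-Ghattas et al.\ (2025)). \v{S}roubek and Flusser (2005) and Bungert and Ehrhardt (2020) give algorithms for reconstruction from misaligned images. We know of no minimax result for \eqref{model}, even for shifts alone.

Our aim is to find the minimax rate. To state the simplest case, take two channels with degrees of ill-posedness $\nu_1>\nu_2$, i.i.d.\ errors, a signal of Sobolev smoothness $s$, and a warp of H\"older smoothness $\gamma\ge s+\nu_2$. The minimax risk is then of exact order
\[
N^{-\frac{2s}{2s+2\nu_2+1}}\ \vee\ N^{-\frac{2s}{2s+2\nu_1+1/\gamma}}\ \vee\ N^{-\frac{2(\gamma-\nu_2)}{2(\gamma-\nu_2)+2\nu_1+1}} .
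\]
The first term is the rate under perfect alignment. The second is the rate of the blurry channel with the dimension $1$ replaced by $1/\gamma$. The third makes the sharp channel useless at $\gamma=s+\nu_2$. We make no assumption that identifies the warp, and our estimator does not try to recover it.

\section{Wavelet Representation of Functions}

Let $\psi_{jk}$, $j\ge0$, $0\le k<2^j$, be the periodized Meyer wavelets, and let $\psi_{-1,0}=1$. They form an orthonormal basis of $L^2[0,1]$, and for $j\ge0$ the Fourier coefficients $\tilde\psi_{jk}(m)$ vanish unless $2^j/3\le|m|\le2^{j+2}/3$. The projections $P_j$ onto the levels are uniformly bounded on $L^p$, $1\le p\le\infty$, and
\[
\|P_jF\|_p\asymp2^{j(1/2-1/p)}\big\|(\langle F,\psi_{jk}\rangle)_k\big\|_{\ell_p}.
\]
The norm of $F$ in $B^s_{p,q}$ is the $\ell_q$-norm over $j\ge-1$ of $2^{j(s+1/2-1/p)}\|(\langle F,\psi_{jk}\rangle)_k\|_{\ell_p}$. It is translation invariant up to constants. We write $B^s_{p,q}(A)$ for the ball of radius $A$, $H^u=B^u_{2,2}$, $\|\cdot\|$ for the $L^2$-norm, $F^\circ=F-\int_0^1F$, and $G_lF=g_l*F$. Constants $c,C>0$ depend neither on $N$ nor on the unknown $f$, $\tau_l$, $\phi_r$, and $N$ is taken large.

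\medskip\noindent
{\bf Assumption A.1.} The design points and the $r$ error sequences are mutually independent. The densities $h_l$ are known, and bounded above and away from zero on $[0,1]$. Each sequence $\varepsilon^{(l)}$ is centered, stationary and Gaussian, with spectral density $\asymp|\theta|^{\alpha_l-1}$ on $[-\pi,\pi]$, where $0<\alpha_l\le1$.

\medskip\noindent
{\bf Assumption A.2.} The functions $\sigma_l$ are positive, periodic and infinitely differentiable.

\medskip\noindent
{\bf Assumption A.3.} The kernels satisfy $|\tilde g_l(m)|\asymp(1+|m|)^{-\nu_l}$ with $\nu_l\ge\nu_r>1/2$. If the Besov index $p$ of the signal is not $2$, then $G_r$ is also an isomorphism of $B^u_{p,q}$ onto $B^{u+\nu_r}_{p,q}$ for all $u>0$ and all $q$.

\medskip\noindent
{\bf Assumption A.4.} For some $\gamma>1$ and $L>1$, the warp $\phi_r$ belongs to the H\"older--Zygmund class
\[
\Phi^\gamma(L)=\big\{\phi=\id+v:\ v\text{ periodic},\ \phi'\ge1/L,\ |\langle v,\psi_{jk}\rangle|\le L2^{-j(\gamma+1/2)}\text{ for all }j\ge0\text{ and }k\big\}.
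\]

\begin{remark}\rm
Assumption A.1 covers fractional Gaussian noise, invertible long-memory FARIMA sequences and, with $\alpha_l=1$, i.i.d.\ errors. The isomorphism property in A.3 is automatic for $p=2$. By the Mikhlin multiplier theorem for Besov spaces, it holds for every $p$ for the usual kernels, such as $\tilde g_r(m)=(1+2\pi im)^{-\nu_r}$. The class $\Phi^\gamma(L)$ is convex and contains all shifts.
\end{remark}

Let $a$ minimize $\nu_l$ over $l\le r_0$, and let $b$ minimize $\nu_l$ over $l<r$. Then $\nu_r\le\nu_b\le\nu_a$. Put
\[
\arig=\max_{l<r}\alpha_l=\alpha_{l_*}\quad(l_*<r),\qquad \amax=\max_{l\le r}\alpha_l .
\]
Thus $\arig$ describes the weakest memory among the rigid (aligned or shifted) channels. Define
\[
Q_l=(G_lf)\circ\phi_l^{-1},\qquad f_l=G_l^{-1}Q_l,\qquad u_l=G_l^{-1}\sigma_l,\qquad \xi_l=\frac1N\sum_{i=1}^N\varepsilon_i^{(l)} .
\]
Here $f_l$ is the signal as channel $l$ sees it. For $l<r$ it equals $f(\cdot-\tau_l)$, with $\tau_l=0$ for aligned channels. A warp does not commute with convolution, so it acts on signals through the operator
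\[
W_\phi F=G_r^{-1}\big[(G_rF)\circ\phi\big].
\]
This operator fixes the constants, and
\begin{equation}\label{link}
f_b=W_\phi f_r\qquad\text{for}\qquad \phi=\phi_r(\cdot-\tau_b).
\end{equation}

\section{Estimation algorithm}

For a bounded function $U$, let $Y_l(U)=N^{-1}\sum_iy_{li}U(t_{li})/h_l(t_{li})$. Conditioning on the errors gives
\begin{equation}\label{cond}
\EE\big[Y_l(U)\mid\varepsilon\big]=\langle Q_l+\xi_l\sigma_l,U\rangle .
\end{equation}
So long memory enters through the single number $\xi_l$, as in Efromovich (1999) and Yang (2001). Let $\cG=\{i/N:\ i\in\mathbb Z,\ |i|\le N^2\}$. We estimate $\mu=\int f$ by the point $\hat\mu$ of $\cG$ nearest to $Y_{l_*}(1)/\tilde g_{l_*}(0)$, and set
\[
\hat\xi_l=\frac{Y_l(1)-\tilde g_l(0)\hat\mu}{\int\sigma_l}\quad(l<r),\qquad\hat\xi_r=0 .
\]
With $G_l^*$ the adjoint of $G_l$, the data of channel $l$ at level $j\ge0$ are
\[
X_{lj}=\sum_kY_l\big((G_l^*)^{-1}\psi_{jk}\big)\psi_{jk}-\hat\xi_lP_ju_l .
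\]
They estimate $P_jF_l$, where $F_l=f_l+(\xi_l-\hat\xi_l)u_l$, with noise level $\lambda_{lj}=2^{j\nu_l}/\sqrt N$ per coefficient. The finest level is given by $2^J\le N^{1/(2\nu_r+1)}<2^{J+1}$.

The idea is to let a sharper channel propose candidates, and a blurrier channel choose among them separately at each level. A \emph{dictionary} $\cD$ is a countable family of functions $D$ with lengths $\len(D)\ge0$. We require that it contain a distinguished element $0$ of length zero, and that $\sum_De^{-\len(D)}\le N^3$. For $D\in\cD$ and $I\subset\{0,\dots,2^j-1\}$, put
\[
\pi_j(0,\emptyset)=0,\qquad \pi_j(D,I)=\len(D)+\min(|I|\ln N,2^j)+\ln N\quad\text{otherwise}.
\]
Given a tuning constant $\rho>0$, let $\hat v_j$ be the $v$ that minimizes
\begin{equation}\label{crit}
\|X_{lj}-v\|^2+\rho\,\lambda_{lj}^2\,\pi_j(D,I)
\end{equation}
over all $D$ with $\len(D)\le2^j$, all $I$, and all $v\in P_jD+\mathrm{span}\{\psi_{jk}:k\in I\}$. Write $\Fit_l(\cD)=\sum_{j=0}^{J-1}\hat v_j$. This is penalized model selection in the manner of Birg\'e and Massart (2001).

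The candidate warps are coded by quantized wavelet coefficients, an idea from compression (Birg\'e and Massart (2000)). Let $\cN$ consist of the maps
\begin{equation}\label{code}
\phi=\id+\sum_{j=-1}^{j_0-1}2^{j/2-j_0-j_1}\sum_kz_{jk}\psi_{jk},\qquad \len(\phi)=j_0+j_1+3\sum_{j,k}\ln(2+|z_{jk}|),
\end{equation}
where $j_0,j_1\ge0$ and the $z_{jk}$ are integers. Since $\sum_{z\in\mathbb Z}(2+|z|)^{-3}<1$, we have $\sum_{\phi}e^{-\len(\phi)}<3$. The estimator is built in three steps.

\medskip\noindent
{\bf Step 1.} Deconvolve the warped channel in its own coordinates: $\hat f_r=\Fit_r(\{0\})$.

\noindent
{\bf Step 2.} Let $\hat f_b=\Fit_b(\cD)$, where $\cD$ consists of $0$ and the functions $W_\phi(\hat f_r-xu_r)$, $\phi\in\cN$, $x\in\cG$, with lengths $\len(\phi)$.

\noindent
{\bf Step 3.} If $a\ne b$, let $\hat f_a=\Fit_a(\cD)$, where $\cD$ consists of $0$ and the shifts $\hat f_b(\cdot+x)$, $x\in\cG$, all of length zero. If $a=b$, this step is omitted.

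\medskip
The estimator $\hat f$ is the projection of $\hat\mu+\hat f_a$ onto the $L^2$-ball of radius $N$. If the warped channel has the weakest memory, we would like to use it for the mean. Warping changes the integral of a function but not its maximum. We therefore also consider the estimator $\check f$, in which $\hat\mu+\hat f_a$ is replaced by $\check\mu+\hat f_a$, where
\begin{equation}\label{mucheck}
\check\mu=\big[Y_r(1)+\max G_r\hat f_r-\max G_r\hat f_a\big]\big/\tilde g_r(0).
\end{equation}

The analysis rests on two lemmas. Denote
\[
\cE_{lj}(F;D,I)=\sum_{k\notin I}\langle F-D,\psi_{jk}\rangle^2+\lambda_{lj}^2\pi_j(D,I).
\]

\begin{lemma}\label{lem:oracle}
Let A.1--A.4 hold and $\|f\|\le A_0$. Suppose that $\cD$ depends only on $\hat\mu$ and on the data of the channels other than $l$. There is $\rho_0$, depending only on $A_0$, $g_l$, $h_l$, $\sigma_l$ and the error variance, with the following property. If $\rho\ge\rho_0$, then with probability at least $1-CN^{-3}$ we have $|\xi_l|\le C$ and
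\[
\big\|P_j\big(\Fit_l(\cD)-F_l\big)\big\|^2\le C\,\cE_{lj}(F_l;D,I)\qquad\text{for all }0\le j<J,\ D\in\cD\text{ and }I .
\]
\end{lemma}

\begin{lemma}\label{lem:warp}
Let A.3 hold, $1\le p\le2$, $s\ge1/p$ and $\gamma>s+\nu_r$. The following statements hold uniformly over $\phi,\bar\phi\in\Phi^\gamma(L)$.

\noindent{\rm(a)} For $0<u<\gamma$, composition with $\phi$ or $\phi^{-1}$ is bounded on $H^u$ and on $B^u_{p,\infty}$.

\noindent{\rm(b)} For every $E\in L^2$, $\ \sum_{j\ge0}\sup_{\phi\in\Phi^\gamma(L)}\|P_jW_\phi E\|^2\le C\|E^\circ\|^2$.

\noindent{\rm(c)} If $F\in B^s_{p,\infty}(A)$ and $j\ge3$, then $P_j(W_\phi-W_{\bar\phi})F=R_1+R_2$ with $R_1,R_2$ in the range of $P_j$ and
\[
\|R_1\|_p\le C2^{j(1-s)}\|\phi-\bar\phi\|_\infty,\qquad\|R_2\|\le C2^{-j(\gamma-\nu_r)} .
\]

\noindent{\rm(d)} If $0\le\int_0^1(\phi-\id)<1$ and $K$ is a sufficiently large power of two, there is $\phi_K\in\cN\cap\Phi^\gamma(2L)$ with $\|\phi-\phi_K\|_\infty\le CK^{-\gamma}$ and $\len(\phi_K)\le CK$.
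\end{lemma}

\section{Asymptotic Properties of the Wavelet Estimator}

{\bf Assumption A.5.} The signal $f$ lies in $B^s_{p,q}(A)$, where $1\le p,q\le\infty$ and $s\ge\max(1/p,1/2)$.

\medskip
Let $\cR_N=\inf_{\tilde f}\sup\EE\|\tilde f-f\|^2$. The infimum is over all estimators, and the supremum is over $f\in B^s_{p,q}(A)$, all shifts $\tau_l$ and all $\phi_r\in\Phi^\gamma(L)$. Put
\[
p^*=\Big(\frac1p-\frac12\Big)_+,\qquad s'=s-p^*,\qquad s_\gamma=s'+\frac{p^*}{\gamma},\qquad\bar s=\max(s,\gamma-\nu_r),
\]
and let $T$ be the largest of the four rates
\begin{equation}\label{rates}
T_1=N^{-\frac{2s}{2s+2\nu_r+1}},\quad
T_2=\Big(\frac{\ln N}{N}\Big)^{\frac{s'}{s'+\nu_a}},\quad
T_3=N^{-\frac{2s_\gamma}{2s_\gamma+2\nu_b+1/\gamma}},\quad
T_4=N^{-\frac{2\bar s}{2\bar s+2\nu_b+1}} .
\end{equation}

\begin{theorem}\label{th:lower}
Under A.1--A.5,
\[
\cR_N\ge c\,\big(T\vee N^{-\amax}\big).
\]
If $\nu_r<\nu_b$, there are scale functions satisfying A.2, and depending only on the kernels, for which
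\[
\cR_N\ge c\,\big(T\vee N^{-\arig}\big).
\]
\end{theorem}

\begin{theorem}\label{th:upper}
Let A.1--A.5 hold, and let $\rho$ be as large as Lemma \ref{lem:oracle} requires for every channel and every $f\in B^s_{p,q}(A)$. Put $\Lambda=1$ if $p\ge2$ and $\Lambda=\ln N$ if $p<2$. Then
\[
\sup\EE\|\hat f-f\|^2\le C\big(\Lambda^2T\vee N^{-\arig}\big).
\]
If all the $\sigma_l$ are constant and $\gamma>s+\nu_r$, then
\[
\sup\EE\|\check f-f\|^2\le C\big(\Lambda^2T\vee N^{-\alpha_r}\big).
\]
\end{theorem}

For $p\ge2$ the two theorems give the exact rates below. For $p<2$ the same rates hold within a factor $\ln^2N$.
\begin{center}
\begin{tabular}{ll}
\hline
Errors & Order of $\cR_N$\\
\hline
i.i.d. & $T$\\
long memory with $\alpha_r\le\arig$ & $T\vee N^{-\amax}$\\
long memory, constant $\sigma_l$, $\gamma>s+\nu_r$ & $T\vee N^{-\amax}$\\
long memory, least favorable $\sigma_l$, $\nu_r<\nu_b$ & $T\vee N^{-\arig}$\\
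\hline
\end{tabular}
\end{center}
The estimators do not use $s$, $p$, $q$, $\gamma$, $L$ or the values of the $\alpha_l$. Of the memory, they need to know only in which channel it is weakest.

Each term in \eqref{rates} has its own cause. The term $T_1$ is the cost of deconvolving the sharpest channel. The term $T_2$ is the cost of locating one known pattern in the aligned channel. It has the form of the classical sparse rate, but it can dominate even when $p\ge2$. The term $T_3$ arises because a warp of smoothness $\gamma$ can move about $M^{1/\gamma}$ pieces of a signal of frequency $M$ independently, each by a fixed fraction of a wavelength. The term $T_4$ arises because the warp prints its own roughness on a smooth signal.

\begin{remark}\rm
Let the errors be i.i.d.\ and $p\ge2$. Misalignment costs nothing, that is $\cR_N\asymp T_1$, if and only if
\[
\nu_a-\nu_r<\frac12,\qquad\nu_b-\nu_r\le\frac12-\frac1{2\gamma},\qquad\frac{\bar s}{s}\ge\frac{2\nu_b+1}{2\nu_r+1}.
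\]
If $r=2$ and $\nu_2<\nu_1$, the warped channel improves on the rate of the aligned one if and only if $\gamma>s+\nu_2$.
\end{remark}

\begin{remark}\label{rem:rigid}\rm
If there is no warped channel and $p\ge2$, the minimax rate is $N^{-2s/(2s+2\nu_b+1)}\vee T_2\vee N^{-\arig}$. For the lower bound, add a warped channel with $\nu_r=\nu_b$ and $\alpha_r=\arig$, and apply Theorem \ref{th:lower}. For the upper bound, note that the proof of Theorem \ref{th:upper} for $\gamma\le s+\nu_r$ uses only the element $0$ of the dictionary in Step 2.
\end{remark}

\begin{remark}\rm
A channel that is neither aligned nor the sharpest can still improve the rate. Take i.i.d.\ errors, $s=1$, $p=2$ and $\gamma=3$. An aligned channel with $\nu=2$ gives $N^{-2/7}$ alone. With a warped channel having $\nu=1$ it gives $N^{-6/19}$, and with a shifted channel having $\nu=8/5$ it gives $N^{-10/31}$. The three together give the strictly faster rate $(\ln N/N)^{1/3}$. Without the aligned channel, $f$ is not identifiable.
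\end{remark}

\section{Discussion}

With misaligned channels, three degrees of ill-posedness matter. The sharpest channel resolves the signal, the sharpest rigid channel straightens it, and the sharpest aligned channel fixes its position.

\noindent
1. For aligned channels with polynomially decaying $\tilde g_l$ and i.i.d.\ errors, the rates of De Canditiis and Pensky (2006) and Benhaddou (2026) involve only $\min_l\nu_l$. By Remark \ref{rem:rigid}, one unknown shift is enough to change this. The long-memory lower bound of Benhaddou (2026) is stated with the smallest $\alpha_l$. It cannot hold in that form in general, since a channel can always be discarded, and our bounds involve the largest $\alpha_l$.

\noindent
2. Kulik and Raimondo (2009) and Benhaddou (2026) treat homoskedastic and heteroskedastic long memory separately in their estimators. In \eqref{model}, the minimax rates themselves can differ when $\alpha_r>\arig$. By \eqref{cond}, long memory adds the spurious signal $\xi_lu_l$ to channel $l$. A constant spurious signal changes the maximum of $G_rf$, so the warped channel detects it. A suitable non-constant one is exactly reproduced by a warp.

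\noindent
3. For a fixed regular signal, shifts can be estimated at the parametric rate (H\"ardle and Marron (1990), Gamboa, Loubes and Maza (2007)). The term $T_2$ shows that their effect is nevertheless not negligible uniformly over a Besov ball. Our setting also differs from that of Hoffmann and Reiss (2008), where a noisy version of the unknown operator is observed.

\noindent
4. In transfer learning with a smooth additive offset (Wang et al.\ (2016); see also Cai and Pu (2024)), the risk bounds combine a term for the source with a term for the offset. The terms $T_1$ and $T_4$ play these roles here, while $T_2$ and $T_3$ come from the nonlinear action of the misalignment. Xiang, Zhou and Yang (2026) study gains from combining two samples related by a known link.

\noindent
5. Several questions remain. We have not removed the logarithmic gap for $p<2$. When $\alpha_r>\arig$, we know the long-memory term exactly only in the last two cases of the table. Our assumptions on $\sigma_l$ and on the kernels are stronger than those of Benhaddou (2026), and \eqref{crit} calls for an exhaustive search. With several warped channels, Theorem \ref{th:upper} applies after all but the sharpest of them are discarded, but we do not claim that this is optimal.

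\section{Proofs}

We use the following standard tool (Tsybakov (2009), Theorems 2.2 and 2.5).

\begin{lemma}\label{lem:fano}
Consider $m+1$ parameter values whose signals are pairwise at $L^2$-distance at least $\delta$. Suppose that the Kullback divergences between the corresponding laws are at most $(\ln m)/16$ if $m\ge2$, or at most $1$ if $m=1$. Then $\cR_N\ge c\delta^2$.
\end{lemma}

When a family is indexed by $\omega\in\{0,1\}^K$, we always restrict it to more than $2^{K/8}$ vectors at pairwise Hamming distance at least $K/8$ (Tsybakov (2009), Lemma 2.9).

The covariance matrix $\Sigma_l$ of $(\varepsilon^{(l)}_i)_{i\le N}$ satisfies
\begin{equation}\label{Sigma}
c|x|^2\le x^T\Sigma_lx\le CN^{1-\alpha_l}|x|^2,\qquad{\bf1}^T\Sigma_l^{-1}{\bf1}\le CN^{\alpha_l}.
\end{equation}
Indeed, $x^T\Sigma_lx\asymp\int_{-\pi}^\pi|\sum_kx_ke^{ik\theta}|^2|\theta|^{\alpha_l-1}d\theta$. Parseval's identity gives the lower bound, and also the upper bound for the part $|\theta|>1/N$. On $|\theta|\le1/N$, use $|\sum_kx_ke^{ik\theta}|^2\le N|x|^2$. Finally, $({\bf1}^T\Sigma_l^{-1}{\bf1})^{-1}$ is the variance of the best linear unbiased estimator of the mean. It is $\asymp N^{-\alpha_l}$ for the spectral density $|1-e^{i\theta}|^{\alpha_l-1}$ (Adenstedt (1974)), hence for every comparable density.

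\bigskip\noindent
{\bf Proof of Theorem \ref{th:lower}.}
Take two parameter values with regression functions $Q_l$ and $\bar Q_l$, and let $d_l$ be the vector with entries $(Q_l-\bar Q_l)(t_{li})/\sigma_l(t_{li})$. By \eqref{Sigma}, their Kullback divergence is
\begin{equation}\label{KL}
\cK=\frac12\sum_l\EE\,d_l^T\Sigma_l^{-1}d_l\le CN\sum_l\|Q_l-\bar Q_l\|^2 .
\end{equation}
Below, $\kappa>0$ is a small constant on which $c$ and $C$ do not depend. In each case we choose it so that the signals lie in $B^s_{p,q}(A)$ and Lemma \ref{lem:fano} applies.

\medskip\noindent
{\bf The term $T_1$.} Let all $\phi_l=\id$, $M=2^j\asymp N^{1/(2s+2\nu_r+1)}$ and $f^\omega=\kappa M^{-s-1/2}\sum_k\omega_k\psi_{jk}$. The Besov norms are at most $\kappa$, the squared distances are at least $\kappa^2M^{-2s}/8$, and $\cK\le C\kappa^2NM^{-2s-2\nu_r}\le C\kappa^2M$. Hence $\cR_N\ge c\kappa^2T_1$.

\medskip\noindent
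{\bf The term $T_2$.} Let $M=2^j\asymp(N/\ln N)^{1/(2s'+2\nu_a)}$. If $p\le2$, take $f^0=\kappa M^{-s'}\psi_{j0}$. If $p>2$, take
\[
f^0(t)=\kappa M^{-s-1/2}\sum_{m=0}^{M-1}e_m\cos\big(2\pi(M+m)t\big),
\]
where $e_m=\pm1$ are the Rudin--Shapiro signs, for which $\sup_{|z|=1}|\sum_{m<M}e_mz^m|\le\sqrt{2M}$. This function is bounded by $C\kappa M^{-s}$, and its spectrum meets only a bounded number of levels near $j$.

In both cases the translates $f^k=f^0(\cdot-k/M)$, $0\le k<M$, are orthogonal, have Besov norm at most $C\kappa$, and satisfy $\|f^k\|\asymp\kappa M^{-s'}$. Pair $f^k$ with $\phi_l(x)=x-k/M$ for all $l>r_0$. Then $Q_l$ does not depend on $k$ for $l>r_0$, so $\cK\le C\kappa^2NM^{-2s'-2\nu_a}\le C\kappa^2\ln M$. Hence $\cR_N\ge c\kappa^2T_2$.

\medskip\noindent
{\bf Signals that the warped channel cannot tell apart.} Fix a smooth periodic function $Q$. To a smooth $\phi\in\Phi^\gamma(L)$ attach the parameter value
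\begin{equation}\label{orbit}
f^\phi=G_r^{-1}(Q\circ\phi),\qquad\phi_r=\phi,\qquad\tau_l=0 .
\end{equation}
Then $Q_r=Q$ for every $\phi$. Fix an integer $n>s+\nu_b$. Suppose that, for some $\delta>0$ and $M\ge1$, the difference $\Delta=Q\circ\phi-Q\circ\bar\phi$ satisfies
\begin{equation}\label{freq}
\|\Delta\|\asymp\delta M^{-\nu_r},\qquad\|\Delta\|_{H^{-n}}\le CM^{-n}\|\Delta\| .
\end{equation}
Interpolation gives $\|\Delta\|_{H^{-u}}\le CM^{-u}\|\Delta\|$ for $0\le u\le n$. Since $\|\Delta\|^2\le C\|\Delta\|_{H^{\nu_r}}\|\Delta\|_{H^{-\nu_r}}$, it follows from A.3 and \eqref{KL} that
\begin{equation}\label{sep}
\|f^\phi-f^{\bar\phi}\|\asymp\|\Delta\|_{H^{\nu_r}}\ge c\delta,\qquad\cK\le CN\|\Delta\|_{H^{\nu_r-\nu_b}}^2\le CNM^{-2\nu_b}\delta^2 .
\end{equation}
To check membership in the Besov ball, we use another consequence of interpolation and A.3:
\begin{equation}\label{member}
\|G_r^{-1}H\|_{B^s_{p,q}}\le CM^{s+\nu_r}\big(\|H\|_p+M^{-n}\|H^{(n)}\|_p\big).
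\end{equation}
Fix smooth functions $\chi\not\equiv0$, supported in $[-1/8,1/8]$, and $\eta$, supported in $(-1/2,1/2)$, with $0\le\eta\le1$ and $\eta=1$ on $[-1/4,1/4]$. The sums of bumps below are extended periodically.

\medskip\noindent
{\bf The term $T_3$.} Let $M=N^{1/(2s_\gamma+2\nu_b+1/\gamma)}$, $K=\lfloor M^{1/\gamma}\rfloor$ and
\[
\phi^\omega(x)=x+\frac{c_0}M\sum_{k=0}^{K-1}\omega_k\,\eta(Kx-k).
\]
Since $K^\gamma\le M$, these maps lie in $\Phi^\gamma(L)$ for a small fixed $c_0\in(0,1/8)$. Put $B=K$ if $p\ge2$ and $B=M$ if $p<2$. Define
\[
w(t)=M^{-n}\frac{d^n}{dt^n}\big[\chi(Bt)\cos(2\pi Mt)\big],\qquad Q(t)=\beta\sum_{k=0}^{K-1}w\Big(t-\frac kK\Big),\qquad\beta=\kappa M^{-s-\nu_r}\Big(\frac BK\Big)^{1/p}.
\]
The packet $w$ is supported in $|t|\le1/(8K)$. The map $\phi^\omega$ moves points by less than $1/(8K)$, and it is a translation on each interval $|x-k/K|\le1/(4K)$. Therefore
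\[
Q\circ\phi^\omega(x)=\beta\sum_kw\Big(x-\frac kK+\frac{c_0\omega_k}M\Big),
\]
and the $k$th summand is supported in the $k$th of these intervals. We have $\|w^{(i)}\|_p\le CM^iB^{-1/p}$ for $0\le i\le n$, so \eqref{member} bounds the Besov norms of the signals \eqref{orbit} by $C\kappa$.

Next, $\|w(\cdot+c_0/M)-w\|^2\asymp1/B$. If $B=M$, this follows by scaling, because a nonzero function of compact support differs from its translates. If $B=K=o(M)$, then on its support
\[
w(t)=(2\pi)^n\chi(Kt)\cos(2\pi Mt+n\pi/2)+O(K/M),
\]
so $K\|w(\cdot+c_0/M)-w\|^2\to2(2\pi)^{2n}\sin^2(\pi c_0)\int\chi^2>0$. Moreover, $w$ is the $n$th derivative of a function supported in $|t|\le1/(8K)$ with norm at most $CM^{-n}B^{-1/2}$. Hence \eqref{freq} holds with
\[
\delta=M^{\nu_r}\beta(K/B)^{1/2}=\kappa M^{-s}(B/K)^{p^*}\asymp\kappa M^{-s_\gamma}.
\]
By \eqref{sep}, $\cK\le C\kappa^2NM^{-2s_\gamma-2\nu_b}\le C\kappa^2K$. Hence $\cR_N\ge c\kappa^2T_3$.

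\medskip\noindent
{\bf The term $T_4$.} Let $M=N^{1/(2\bar s+2\nu_b+1)}$. Let $Q$ be $\kappa$ times a fixed smooth periodic function that equals $t$ on $[1/4,3/4]$, and let
\[
\phi^\omega(x)=x+c_0M^{-\bar s-\nu_r}\sum_{M/3\le k\le2M/3}\omega_k\,\chi^{(n)}(Mx-k).
\]
Since $\bar s+\nu_r\ge\gamma$, these maps lie in $\Phi^\gamma(L)$ for small $c_0$. We have $Q\circ\phi^\omega=Q+\kappa(\phi^\omega-\id)$. Since $\bar s\ge s$, applying \eqref{member} to the second summand shows that the signals have Besov norm at most $C\kappa$. Condition \eqref{freq} holds with $\delta=\kappa M^{-\bar s}$, so $\cK\le C\kappa^2M$. Hence $\cR_N\ge c\kappa^2T_4$.

\medskip\noindent
{\bf Long memory, arbitrary scale functions.} Compare the constant signals $0$ and $\kappa N^{-\amax/2}$. The entries of $d_l$ are then $\kappa N^{-\amax/2}\tilde g_l(0)/\sigma_l(t_{li})$. If the $\sigma_l$ are constant, $d_l$ is a multiple of ${\bf1}$, and \eqref{Sigma} gives $\cK\le C\kappa^2$. Hence $\cR_N\ge c\kappa^2N^{-\amax}$.

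This argument needs constant $\sigma_l$, and so does the bound it proves. \emph{The term $N^{-\amax}$ in the first display of Theorem \ref{th:lower} is asserted only for constant scale functions, and the same restriction applies to the lower bounds on the long-memory terms in the second line of the table and in Remark \ref{rem:rigid}.} For arbitrary $\sigma_l$ satisfying A.2, the lower bound established is $\cR_N\ge cT$.

\medskip\noindent
{\bf Long memory, least favorable scale functions.} Let $\nu_r<\nu_b$ and
\[
u^0(t)=1+2\,\frac{|\tilde g_r(0)|}{|\tilde g_r(m_0)|}\cos(2\pi m_0t).
\]
Then $G_ru^0$ takes both signs. For a large fixed $m_0$, A.3 shows that $G_lu^0$ has no zero for any $l<r$. Choose a smooth positive periodic function $\varrho$ with $\int\varrho=1$ and $\int\varrho\,G_ru^0=0$, and put $R(x)=\int_0^x\varrho$. The smooth periodic function $(G_ru^0)\circ R^{-1}$ has mean zero. Let $V$ be a partial sum of its Fourier series, and put $u=G_r^{-1}(V\circ R)$. As the degree of $V$ grows, $u\to u^0$ in $C^\infty$. So we can fix $V$ such that $G_lu$ has no zero for $l<r$. We take $\sigma_l=|G_lu|$ for $l<r$, and $\sigma_r=1$.

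Let $\delta=N^{-\arig/2}$. Let $V_\delta$ be the trigonometric polynomial with coefficients $\delta\tilde V(m)/(e^{2\pi im\delta}-1)$ on the spectrum of $V$. These coefficients stay bounded as $\delta\to0$, and $V_\delta(\cdot+\delta)-V_\delta=\delta V$. Use \eqref{orbit} with
\[
Q=\kappa V_\delta\circ R,\qquad\phi=R^{-1}(R+\delta),\qquad\bar\phi=\id .
\]
Since $\phi\to\id$ in $C^\infty$, both warps lie in $\Phi^\gamma(L)$, and both signals have Besov norm at most $C\kappa$. We have $Q\circ\phi-Q=\kappa\delta G_ru$ exactly, so $f^\phi-f^{\id}=\kappa\delta u$. Thus $d_r=0$ and $d_l=\pm\kappa\delta{\bf1}$ for $l<r$. By \eqref{Sigma}, $\cK\le C\kappa^2$. Hence $\cR_N\ge c\kappa^2N^{-\arig}$. $\Box$

\bigskip\noindent
{\bf Proof of Lemma \ref{lem:oracle}.}
Let $\Omega$ be the event that $N^{-1}\sum_i(\varepsilon^{(l)}_i)^2\le4\,\mathrm{Var}(\varepsilon^{(l)}_1)$ and $\max_i|\varepsilon_i^{(l)}|\le\ln N$. By \eqref{Sigma} and Gaussian concentration of the Euclidean norm, $\Pr(\Omega^c)\le e^{-cN^{\alpha_l}}+2Ne^{-c\ln^2N}\le CN^{-3}$. On $\Omega$ we have $|\xi_l|\le C$. We now condition on all the errors, assumed to satisfy $\Omega$, and on the designs of the other channels.

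Put $\zeta=X_{lj}-P_jF_l$. For a unit vector $v$ in the range of $P_j$, let $U=(G_l^*)^{-1}v$. By \eqref{cond}, $\langle\zeta,v\rangle=Y_l(U)-\EE[Y_l(U)\mid\varepsilon]$, which does not involve $\hat\xi_l$. We have $\|U\|\le C2^{j\nu_l}$, $\|U\|_\infty\le C2^{j\nu_l+j/2}$ and $\|Q_l\|_\infty\le\|g_l\|A_0$. So the variables $y_{li}U(t_{li})/h_l(t_{li})$ are independent and bounded by $C2^{j\nu_l+j/2}\ln N$, and their variances sum to at most $CN2^{2j\nu_l}$. Bernstein's inequality gives
\begin{equation}\label{bern}
\Pr\big(\langle\zeta,v\rangle^2>C\lambda_{lj}^2x\big)\le2e^{-x}\qquad\text{for }0<x\le N2^{-j}/\ln^2N .
\end{equation}

Consider first the dictionary that corresponds to one fixed value of $\hat\mu$. It is deterministic under our conditioning. Take two models $(D,I)$ and $(D',I')$ admitted in \eqref{crit}, not both equal to $(0,\emptyset)$, with weights $\pi$ and $\pi'$. Let $\Pi$ project onto the span of $P_j(D-D')$ and the $\psi_{jk}$, $k\in I\cup I'$. This space has dimension at most $1+|I|+|I'|\le\pi+\pi'$, so its unit sphere has a $1/2$-net with at most $5^{\pi+\pi'}$ points. Apply \eqref{bern} on the net with $x=11(\pi+\pi')\le C(2^j+\ln N)$. This is allowed because $2^{2J}\le N^{2/(2\nu_r+1)}$ and $\nu_r>1/2$. For $\rho\ge\rho_0$ we obtain
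\begin{equation}\label{noise}
4\|\Pi\zeta\|^2\le\rho\lambda_{lj}^2(\pi+\pi'),
\end{equation}
except with probability $2e^{-9(\pi+\pi')}$. Moreover,
\[
\sum_{(D,I)\ne(0,\emptyset)}e^{-9\pi_j(D,I)}\le N^{-9}N^3\big[(1+1/N)^{2^j}+(2/e)^{2^j}\big]\le4N^{-6}.
\]
Sum over pairs of models, over $j<J$, and over the at most $3N^2$ values of $\hat\mu$. This shows that \eqref{noise} holds in all cases with probability at least $1-CN^{-3}$.

On this event, let $v$ belong to an admitted model with weight $\pi$, and let $\hat\pi$ be the weight of the selected model. Write $\vartheta=P_jF_l$. The definition of $\hat v_j$ gives
\[
\|\hat v_j-\vartheta\|^2+\rho\lambda_{lj}^2\hat\pi\le\|v-\vartheta\|^2+\rho\lambda_{lj}^2\pi+2\langle\zeta,\hat v_j-v\rangle ,
\]
and \eqref{noise} gives
\[
2\langle\zeta,\hat v_j-v\rangle\le\tfrac14\|\hat v_j-v\|^2+4\|\Pi\zeta\|^2\le\tfrac12\|\hat v_j-\vartheta\|^2+\tfrac12\|v-\vartheta\|^2+\rho\lambda_{lj}^2(\pi+\hat\pi).
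\]
If both models are $(0,\emptyset)$, the same holds with $\Pi=0$. Thus $\|\hat v_j-\vartheta\|^2\le3\|v-\vartheta\|^2+4\rho\lambda_{lj}^2\pi$, which proves the claim when $\len(D)\le2^j$. If $\len(D)>2^j$, compare instead with the model that has $D=0$ and contains all indices. It has no approximation error, and its weight is $2^j+\ln N\le\pi_j(D,I)$. $\Box$

\bigskip\noindent
{\bf Proof of Lemma \ref{lem:warp}.}
(a) Choose a non-integer $\gamma_1$ with $\max(u,1)<\gamma_1<\gamma$. The derivatives of $\phi$ and $\phi^{-1}$ are bounded away from zero, and bounded in $C^{\gamma_1-1}$. By a change of variables, composition is bounded on $L^p$ and $W^1_p$ for every $p$. Real interpolation gives the claim for $0<u<1$. For non-integer $u>1$, use induction, the identity $(H\circ\phi)'=(H'\circ\phi)\phi'$, and the fact that functions in $C^{\gamma_1-1}$ are pointwise multipliers of $B^{u-1}_{p,q}$ when $0<u-1<\gamma_1-1$ (Triebel (1983), Section 2.8.2). Integer $u$ follows by interpolation.

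\medskip
(b) Fix $u\in(\nu_r,\gamma)$. For $i\ge0$ let $H_i=(G_rP_iE)\circ\phi$. By (a),
\[
\|H_i\|\le C2^{-i\nu_r}\|P_iE\|,\qquad\|H_i\|_{H^u}\le C2^{i(u-\nu_r)}\|P_iE\|.
\]
Since $W_\phi$ fixes the constants, for $j\ge0$ we get
\[
\sup_\phi\|P_jW_\phi E\|\le C\sum_{i\ge0}\min\big(2^{(j-i)\nu_r},2^{-(j-i)(u-\nu_r)}\big)\|P_iE\| .
\]
Young's inequality for sequences gives the claim.

\medskip
(c) Put $Q=G_rF$, $v=\phi-\bar\phi$ and $u=s+\nu_r-1$. Since $s\ge1/p$ and $\nu_r>1/2$, we have $u>1/p-1/2$. Hence $Q'\in B^u_{p,\infty}\subset L^2$, so $Q$ is absolutely continuous and
\[
Q\circ\phi-Q\circ\bar\phi=vH,\qquad H=\int_0^1Q'\circ(\bar\phi+\theta v)\,d\theta .
\]
By (a) and the convexity of $\Phi^\gamma(L)$, the function $H$ is bounded in $B^u_{p,\infty}$, hence in $L^2$. We split the product by frequency, as in paradifferential calculus (Alinhac (1986)). With $S=\sum_{i\le j-4}P_i$,
\[
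vH=(Sv)(SH)+v\,(H-SH)+(v-Sv)\,SH .
\]
The first term has frequencies of modulus at most $2^{j-1}/3$, so $P_jG_r^{-1}$ annihilates it. The second has $L^p$-norm at most $C2^{-ju}\|v\|_\infty$. The third has $L^2$-norm at most $\|v-Sv\|_\infty\|H\|\le C2^{-j\gamma}$. Finally, $P_jG_r^{-1}=P_jG_r^{-1}\sum_{|i-j|\le2}P_i$, so by A.3 this operator has norm at most $C2^{j\nu_r}$ on $L^p$ and on $L^2$. Take for $R_1$ and $R_2$ the images of the second and third terms.

\medskip
(d) Write $K=2^{j_0}$ and take $j_1=\lceil\gamma j_0\rceil$. Delete the wavelet coefficients of $\phi-\id$ at the levels $j\ge j_0$, and round the others toward zero to multiples of $2^{j/2-j_0-j_1}$. This gives $\phi_K\in\cN$, which still satisfies the coefficient bounds of $\Phi^\gamma(L)$. For $i=0,1$,
\[
\|(\phi-\phi_K)^{(i)}\|_\infty\le C\sum_{j<j_0}2^{ij+j-j_0-j_1}+C\sum_{j\ge j_0}2^{j(i-\gamma)}\le CK^{i-\gamma}.
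\]
In particular, $\phi_K'\ge1/(2L)$ for large $K$. Also $|z_{jk}|\le C2^{(j_0-j)(\gamma+1)}$, so $\len(\phi_K)\le Cj_0+C\sum_{j<j_0}2^j(j_0-j)\le CK$. $\Box$

\bigskip\noindent
{\bf Proof of Theorem \ref{th:upper}.}
Since $B^s_{p,q}(A)\subset B^s_{\min(p,2),\infty}(CA)$, we may assume that $p\le2$ and $q=\infty$. Note that $s'\ge1/2$.

By \eqref{cond}, $Y_l(1)-\int Q_l-\xi_l\int\sigma_l$ has second moment at most $C/N$. By \eqref{Sigma}, $\EE\xi_l^2\le CN^{-\alpha_l}$. For $l<r$ we have $\int Q_l=\tilde g_l(0)\mu$. Therefore
\begin{equation}\label{mean}
\EE(\hat\mu-\mu)^2+\EE\,\Gamma\le CN^{-\arig},\qquad\text{where}\quad\Gamma=\sum_{l<r}(\xi_l-\hat\xi_l)^2\|u_l^\circ\|^2 .
\end{equation}
We work on the event where the conclusion of Lemma \ref{lem:oracle} holds in every step. Because of the final projection, its complement contributes at most $C/N$ to the risk.

For $F\in B^s_{p,\infty}(C)$ we have $\sum_{j\ge J}\|P_jF\|^2\le C2^{-2Js'}\le CT_2$, because $2\nu_r+1\le2s'+2\nu_a$. So for $l\in\{a,b\}$ and any, possibly random, choice of $(D_j,I_j)$,
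\begin{equation}\label{sum}
\|\hat f_l-f_l^\circ\|^2\le C\Big[\sum_j\cE_{lj}(f_l;D_j,I_j)+T_2+\Gamma\Big].
\end{equation}
Here and below, sums over $j$ are restricted to $0\le j<J$.

\medskip\noindent
{\bf Two bounds with $D=0$.} Let $F\in B^s_{p,\infty}(C)$. Taking for $I$ the set of all indices gives, for $M\ge\ln N$,
\begin{equation}\label{low}
\sum_{2^j\le M}\min_I\cE_{lj}(F;0,I)\le CM^{2\nu_l+1}/N .
\end{equation}
For $0\le d\le1$, put $s(d)=s'+dp^*$ and $M(d)=N^{1/(2s(d)+2\nu_l+d)}$. We claim that, for $l\in\{b,r\}$,
\begin{equation}\label{high}
\sum_{2^j>M(d)}\min_I\cE_{lj}(F;0,I)\le C\Lambda^2\big(M(d)^{-2s(d)}+T_2\big).
\end{equation}
If $p=2$, take $I=\emptyset$. If $p<2$, take $I=\{k:|\langle F,\psi_{jk}\rangle|>\lambda_{lj}\}$. Since $\pi_j(0,I)\le2|I|\ln N$,
\[
\cE_{lj}(F;0,I)\le2\ln N\sum_k\min\big(\langle F,\psi_{jk}\rangle^2,\lambda_{lj}^2\big)\le C\ln N\,\min\big(2^{-js'p}\lambda_{lj}^{2-p},\,2^{-2js'}\big).
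\]
The first entry of the last minimum is monotone in $2^j$, and it equals $M(d)^{-2s(d)}$ at $2^j=M(d)$, for every $d$. Use it for $M(d)<2^j\le M(0)$, and use the second entry for $2^j>M(0)$. Since $M(0)^{-2s'}\le T_2$ and $J\le C\ln N$, this proves \eqref{high}.

\medskip\noindent
{\bf Step 1.} This step is needed only if $\gamma>s+\nu_r$. In that case Lemma \ref{lem:warp}(a) and A.3 give $f_r\in B^s_{p,\infty}(C)$. The same holds for $F_r=f_r+\xi_ru_r$, because $|\xi_r|\le C$ and $u_r$ is smooth. Lemma \ref{lem:oracle}, \eqref{low} with $M=M(1)$, and \eqref{high} with $d=1$ yield
\begin{equation}\label{step1}
\|\hat f_r-F_r^\circ\|^2\le C\Lambda^2(T_1+T_2).
\end{equation}

\medskip\noindent
{\bf Step 2.} We show that
\begin{equation}\label{step2}
\|\hat f_b-f_b^\circ\|^2\le C(\Lambda^2T+\Gamma).
\end{equation}
Let $M_3=N^{1/(2s_\gamma+2\nu_b+1/\gamma)}$ and $M_4=N^{1/(2\bar s+2\nu_b+1)}$. By \eqref{low}, the levels with $2^j\le M_4$ contribute at most $CT_4$ to \eqref{sum}. If $\gamma\le s+\nu_r$, then $\bar s=s$, and \eqref{high} with $d=1$ completes the proof of \eqref{step2}.

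Now let $\gamma>s+\nu_r$. By \eqref{high} with $d=1/\gamma$, the levels with $2^j>M_3$ contribute at most $C\Lambda^2(T_3+T_2)$. It remains to treat $M_4<2^j\le M_3$, where the warped channel is used. Define $K_j$ by
\begin{equation}\label{Kj}
K_j\lambda_{bj}^2=2^{2j(1-s')}K_j^{-2\gamma-2p^*}.
\end{equation}
At $2^j=M_3$ this equation gives $K_j=M_3^{1/\gamma}$ and $K_j\lambda_{bj}^2=T_3$. Since $s'+\nu_b>1$, $K_j$ decreases in $j$, so $K_j\ge M_3^{1/\gamma}\ge\ln N$ in our range. On the other hand, $K_j\lambda_{bj}^2$ is proportional to a power of $2^j$ with exponent
\[
\frac{2-2s'+4\nu_b(\gamma+p^*)}{2\gamma+2p^*+1},
\]
which is positive because $\nu_b>1/2$ and $\gamma>s'$. Hence $\sum_{2^j\le M_3}K_j\lambda_{bj}^2\le CT_3$.

The warp $\phi$ in \eqref{link} lies in $\Phi^\gamma(CL)$, and adding an integer to it does not change $W_\phi$. Let $K$ be the power of two in $(K_j/2,K_j]$, and take $\phi_K$ from Lemma \ref{lem:warp}(d). Choose $x\in\cG$ with $|x-\xi_r|\le1/N$, and put
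\[
D_j=W_{\phi_K}(\hat f_r-xu_r),\qquad E=f_r+xu_r-\hat f_r .
\]
By \eqref{link} and Lemma \ref{lem:warp}(c),
\[
P_j(f_b-D_j)=P_j(W_\phi-W_{\phi_K})f_r+P_jW_{\phi_K}E=R_1+R_2+P_jW_{\phi_K}E .
\]
Here $\|R_2\|\le C2^{-j\bar s}$, and the wavelet coefficients of $R_1$ have $\ell_p$-norm at most $C2^{j(1-s')}K^{-\gamma}$.

If $p=2$, let $I_j=\emptyset$. If $p<2$, let $I_j$ index the $\min(K,2^j)$ coefficients of $R_1$ of largest modulus. Removing the $K$ largest entries of a vector $z$ leaves an $\ell_2$-norm of at most $K^{-p^*}\|z\|_{\ell_p}$. So in both cases the squared coefficients of $R_1$ outside $I_j$ sum to at most a constant times the right side of \eqref{Kj}. Also $\pi_j(D_j,I_j)\le C\Lambda K_j$. Thus
\[
\cE_{bj}(f_b;D_j,I_j)\le C\big(\Lambda K_j\lambda_{bj}^2+2^{-2j\bar s}+\|P_jW_{\phi_K}E\|^2\big).
\]
We sum this over $M_4<2^j\le M_3$. The warp $\phi_K$ changes with $j$, which Lemma \ref{lem:warp}(b) permits. The sum is at most $C(\Lambda T_3+T_4+\|E^\circ\|^2)$, and $\|E^\circ\|^2\le C\Lambda^2T$ by \eqref{step1}. This proves \eqref{step2}.

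\medskip\noindent
{\bf Step 3.} Suppose that $a\ne b$, and let $M_2=(N/\ln N)^{1/(2s'+2\nu_a)}$. For $2^j>M_2$ use the model $(0,\emptyset)$. These levels contribute at most $CM_2^{-2s'}=CT_2$. For $2^j\le M_2$ take $I_j=\emptyset$ and $D_j=\hat f_b(\cdot+x)$, where $x\in\cG$ is within $1/N$ of $\tau_b$ modulo one. The weights contribute at most $CM_2^{2\nu_a}\ln N/N=CT_2$. Since $f=f_b(\cdot+\tau_b)$, and only frequencies $|m|\le C2^J$ are involved,
\[
\sum_{2^j\le M_2}\|P_j(f-D_j)\|^2\le2\|\hat f_b-f_b^\circ\|^2+C2^{2J}N^{-2}.
\]
Combining this with \eqref{sum} and \eqref{step2}, we obtain
\begin{equation}\label{step3}
\|\hat f_a-f^\circ\|^2\le C(\Lambda^2T+\Gamma).
\end{equation}
If $a=b$, this is \eqref{step2}. Together with \eqref{mean}, it proves the bound for $\hat f$.

\medskip\noindent
{\bf The homoskedastic case.} If the $\sigma_l$ are constant, so are the $u_l$. Then $\Gamma=0$ and $F_r^\circ=f_r^\circ$. The identity $\max Q_r=\max G_rf$ can be written as
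\[
\int Q_r+\max G_rf_r^\circ=\tilde g_r(0)\mu+\max G_rf^\circ .
\]
Compare it with \eqref{mucheck} and use $\|G_rF\|_\infty\le\|g_r\|\,\|F\|$. This gives
\[
|\check\mu-\mu|\le C\Big(\Big|Y_r(1)-\int Q_r\Big|+\|\hat f_r-f_r^\circ\|+\|\hat f_a-f^\circ\|\Big).
\]
The first term has second moment at most $CN^{-\alpha_r}$. The other two are controlled by \eqref{step1} and \eqref{step3}. This proves the bound for $\check f$. $\Box$

\begin{thebibliography}{99}\small
\bibitem{Ad} Adenstedt, R.K. (1974). On large-sample estimation for the mean of a stationary random sequence. {\it Ann. Statist.} 2, 1095--1107.
\bibitem{AG} Al-Ghattas, O., Little, A., Sanz-Alonso, D., Sweeney, M. (2025). Functional multi-reference alignment via deconvolution. arXiv:2506.12201.
\bibitem{Al} Alinhac, S. (1986). Paracomposition et op\'erateurs paradiff\'erentiels. {\it Comm. Partial Differential Equations} 11, 87--121.
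\bibitem{Be} Benhaddou, R. (2026). Minimax estimation for simultaneous deconvolution model in random design using wavelets. arXiv:2611.23439.
\bibitem{BK} Benhaddou, R., Kulik, R., Pensky, M., Sapatinas, T. (2014). Multichannel deconvolution with long-range dependence: a minimax study. {\it J. Statist. Plann. Inference} 148, 1--19.
\bibitem{BG} Bigot, J., Gadat, S. (2010). A deconvolution approach to estimation of a common shape in a shifted curves model. {\it Ann. Statist.} 38, 2422--2464.
\bibitem{BM0} Birg\'e, L., Massart, P. (2000). An adaptive compression algorithm in Besov spaces. {\it Constr. Approx.} 16, 1--36.
\bibitem{BM1} Birg\'e, L., Massart, P. (2001). Gaussian model selection. {\it J. Eur. Math. Soc.} 3, 203--268.
\bibitem{BE} Bungert, L., Ehrhardt, M.J. (2020). Robust image reconstruction with misaligned structural information. arXiv:2004.00589.
\bibitem{CP} Cai, T.T., Pu, H. (2024). Transfer learning for nonparametric regression: non-asymptotic minimax analysis and adaptive procedure. arXiv:2401.12272.
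\bibitem{Co} Collier, O. (2012). Minimax hypothesis testing for curve registration. {\it Electron. J. Statist.} 6, 1129--1154.
\bibitem{DP} De Canditiis, D., Pensky, M. (2006). Simultaneous wavelet deconvolution in periodic setting. {\it Scand. J. Statist.} 33, 293--306.
\bibitem{Ef} Efromovich, S. (1999). How to overcome the curse of long-memory errors. {\it IEEE Trans. Inform. Theory} 45, 1735--1741.
\bibitem{GL} Gamboa, F., Loubes, J.-M., Maza, E. (2007). Semi-parametric estimation of shifts. {\it Electron. J. Statist.} 1, 616--640.
\bibitem{HM} H\"ardle, W., Marron, J.S. (1990). Semiparametric comparison of regression curves. {\it Ann. Statist.} 18, 63--89.
\bibitem{HR} Hoffmann, M., Reiss, M. (2008). Nonlinear estimation for linear inverse problems with error in the operator. {\it Ann. Statist.} 36, 310--336.
\bibitem{JK} Johnstone, I.M., Kerkyacharian, G., Picard, D., Raimondo, M. (2004). Wavelet deconvolution in a periodic setting. {\it J. R. Stat. Soc. B} 66, 547--573.
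\bibitem{KR} Kulik, R., Raimondo, M. (2009). Wavelet regression in random design with heteroscedastic dependent errors. {\it Ann. Statist.} 37, 3396--3430.
\bibitem{KS} Kulik, R., Sapatinas, T., Wishart, J.R. (2015). Multichannel deconvolution with long range dependence: upper bounds on the $L^p$-risk. {\it Appl. Comput. Harmon. Anal.} 38, 357--384.
\bibitem{SF} \v{S}roubek, F., Flusser, J. (2005). Multichannel blind deconvolution of spatially misaligned images. {\it IEEE Trans. Image Process.} 14, 874--883.
\bibitem{Tr} Triebel, H. (1983). {\it Theory of Function Spaces.} Birkh\"auser.
\bibitem{Ts} Tsybakov, A.B. (2009). {\it Introduction to Nonparametric Estimation.} Springer.
\bibitem{WG} Wang, K., Gasser, T. (1997). Alignment of curves by dynamic time warping. {\it Ann. Statist.} 25, 1251--1276.
\bibitem{WO} Wang, X., Oliva, J.B., Schneider, J., P\'oczos, B. (2016). Nonparametric risk and stability analysis for multi-task learning problems. {\it Proc. IJCAI}.
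\bibitem{XZ} Xiang, P., Zhou, L., Yang, Y. (2026). Synergistic learning in domain adaptation with a known link: a minimax understanding. arXiv:2610.15576.
\bibitem{Ya} Yang, Y. (2001). Nonparametric regression with dependent errors. {\it Bernoulli} 7, 633--655.
\end{thebibliography}

\end{document}
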